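# The Likelihood Gap Between Weakly Noisy Diffusion Samplers and Deterministic Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirono, Tanaka and Fukushima treat the noise level $h$ of a diffusion sampler as Planck's constant and express its likelihood through a modified probability flow ODE. We determine how accurate any well-conditioned deterministic description can be as $h\to0$. We use a constant-rate variance-preserving schedule in a fixed dimension $k\ge2$. The scores are $K$-Lipschitz with $(K/\ell)$-Lipschitz Jacobian, where $K$ is a sufficiently large constant and $\ell\in[0,1]$. For $h\in(0,1]$ and $\Lambda$ above a constant, the worst-case KL divergence from the sampler to the best ODE with Lipschitz budget $\Lambda$ is
$$\exp\!\big[-\Theta(\ell^2/h^2+\Lambda/h)\big].$$
At a fixed budget, this is $e^{-\Theta(1/h^2)}$ for smooth scores and $e^{-\Theta(1/h)}$ for scores that are only Lipschitz. The lower bound holds against all $e^\Lambda$-bi-Lipschitz normalizing flows. For smooth scores acting separately on pairs of coordinates in $\mathbb R^d$, we also show that the worst-case critical noise level for replacement by a fixed-budget ODE has order $1/\sqrt{\log d}$.

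## 1. Introduction

A trained diffusion model can be sampled by an SDE or by the probability flow ODE (Song et al., 2021). The ODE supplies a bijection between latent and data points, and hence a formula for the likelihood. When the score is Lipschitz, both directions of this bijection are stable.

Hirono et al. (2024) extend this description to a family of samplers with noise level $h$, where $h=0$ is the ODE and $h=1$ is the usual SDE. Their Theorem 4.1 represents the noisy sampler exactly by a modified ODE whose drift contains the unknown model density. Their Theorem 4.2 gives the first-order Wentzel–Kramers–Brillouin (WKB) correction to the bijection and to the likelihood. Neither result controls the regularity of the modified ODE.

We ask how far this approach can be taken. Suppose that we may use higher orders, resum the expansion, or choose an unrelated drift, provided that the ODE stays Lipschitz. How closely can it reproduce the noisy sampler? The best error turns out to be smaller than every power of $h$, but it need not be zero.

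The paper proves three results, under the assumptions of Section 3.

- In fixed dimension, we construct an ODE with error $\exp[-c(\ell^2/h^2+\Lambda/h)]$. Here $\ell$ is the length over which the Jacobian of the score can change, and $\Lambda$ is the Lipschitz budget of the ODE. The construction uses at most two derivatives of the score.
- For each $\ell$, we construct one score that shows this exponent to be optimal up to a constant factor, simultaneously for all $h\in(0,1]$ and all large $\Lambda$. At each such $h$, its sampler has no exact bi-Lipschitz latent representation.
- We show that the obstruction accumulates over independent copies, even when the competing flow mixes all coordinates. For smooth scores acting on separate coordinate pairs, this gives the threshold $h\asymp1/\sqrt{\log d}$.

## 2. Related works

**Stochastic and deterministic samplers.** The interpolating family appears in Zhang & Chen (2023). Cao et al. (2023) and Schaeffer et al. (2025) compare its members for a common score. In our comparison the deterministic sampler may choose a new drift. Elamvazhuthi et al. (2023) use control theory to study the approximation power gained from noise. Cont (2026) gives an example whose probability flow ODE has no regular Lagrangian flow from time zero. That example concerns one particular ODE, while our lower bound covers all of them.

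**Limits of Lipschitz generators.** The closest lower bounds are those of Cornish et al. (2020), Verine et al. (2022) and Salmona et al. (2022). Cornish et al. identified topology as an obstruction to invertible models, for targets whose support differs topologically from that of the prior. We use a quantitative form of this idea for targets with full support. Verine et al. use regions of high or low mass. Salmona et al. use Gaussian isoperimetry, which constrains Lipschitz SDEs as well. Our targets must be generated by an SDE with a fixed Lipschitz constant and arbitrarily weak noise. We know of no earlier matching bounds in the noise level.

**Construction of Lipschitz flows.** Heat-flow transport originates with Kim & Milman (2012). Fathi et al. (2024) and Brigati & Pedrotti (2024) treat log-Lipschitz perturbations, and our conditional variance estimate is of the kind used in that line of work. Iske & Schönlieb (2026) obtain bi-Lipschitz probability flows under regularity conditions. Defining a velocity by conditional expectation is the principle of flow matching (Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023).

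## 3. Replacement of noisy samplers by deterministic flows

### 3.1. Samplers and scores

Let $\gamma$ denote the standard Gaussian measure and its density. Take forward drift $-x$, diffusion coefficient $\sqrt2$, and unit time horizon. In generation time $u\in[0,1]$, the sampler with score $s$ is
$$dX_u=b(X_u,u)\,du+\sqrt{2h}\,dW_u,\qquad b(x,u)=x+(1+h)s(x,u),\qquad X_0\sim\gamma. \tag{1}$$
Write $q^h$ for the law of $X_1$.

The class $\mathcal S_k(K,\ell)$ consists of continuous fields $s:\mathbb R^k\times[0,1]\to\mathbb R^k$ that are $K$-Lipschitz in $x$. If $\ell>0$, we also require $\nabla s$ to exist and be $(K/\ell)$-Lipschitz in $x$, in operator norm. If $\ell=0$, there is no further condition.

### 3.2. The likelihood gap

Consider an ODE $\dot x=w(x,u)$ with Borel drift and $\int_0^1|w(0,u)|\,du<\infty$. Its *budget* is $\int_0^1\operatorname{Lip}(w(\cdot,u))\,du$. If the budget is at most $\Lambda$, then the time-one map $T$ is $e^\Lambda$-bi-Lipschitz, meaning that $T$ and $T^{-1}$ are both $e^\Lambda$-Lipschitz. Define
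$$\mathcal G(q,\Lambda)=\inf\big\{D_{\rm KL}(q\,\|\,T_\#\gamma):\ T\text{ comes from an ODE with budget at most }\Lambda\big\}.$$
This is the least excess negative log-likelihood of such an ODE on samples from $q$. Put
$$\Xi=\frac{\ell^2}{h^2}+\frac{\Lambda}{h}.$$

**Theorem 3.1.** *There is a universal $K_0$ with the following property. For $k\ge2$ and $K\ge K_0$, there are $c,C>0$ and $\Lambda_0\ge1$, depending only on $k$ and $K$, such that*
$$e^{-C\Xi}\ \le\ \sup_{s\in\mathcal S_k(K,\ell)}\mathcal G(q^h,\Lambda)\ \le\ e^{-c\Xi}$$
*for all $\ell\in[0,1]$, $h\in(0,1]$ and $\Lambda\ge\Lambda_0$.*

*One score $s^\ell\in\mathcal S_k(K_0,\ell)$ gives the lower bound for all $h\in(0,1]$ and $\Lambda\ge1$. For this score, $D_{\rm KL}(q^h\|T_\#\gamma)\ge e^{-C\Xi}$ for every $e^\Lambda$-bi-Lipschitz bijection $T$.*

The upper bound is proved in Appendix B and the lower bound in Appendix C. For $s^\ell$, the ODE at $h=0$ has budget at most $1+K_0$. At every $h\in(0,1]$, no ODE of finite budget generates $q^h$. In particular, the modified ODE of Hirono et al. cannot have finite budget for this score.

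The exponent has a simple heuristic explanation. At distance $R$ from the origin, the logarithm of the prior has slope $R$. The dominant path ending there deviates from the classical path by about $hR$, which changes the log-density by about $hR^2$. If $hR\ll\ell$, the score is nearly affine over this deviation, and a flow can absorb the effect. If $hR^2\ll\Lambda$, a flow can pay for the change in density. Both options run out at $R^2\asymp\Xi$, where the remaining Gaussian mass is $e^{-\Theta(\Xi)}$.

## 4. Matching bounds by small-noise analysis

### 4.1. Moving the noise to the initial time

Given a solution of (1), add to it all the noise that has yet to be injected:
$$\widetilde X_u=X_u+\sqrt{2h}\,(W_1-W_u)=X_0+\sqrt{2h}\,W_1+\int_0^u b(X_t,t)\,dt. \tag{2}$$
This process has differentiable paths and ends at $X_1$. Its marginals are transported by the velocity
$$w(y,u)=\mathbb E\big[b(X_u,u)\mid\widetilde X_u=y\big]. \tag{3}$$
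We apply this construction after giving the prior exponential tails beyond a radius $R$.

**Proposition 4.1.** *There are $c_0,C_1>0$, depending only on $k$ and $K$, with the following property. For $s\in\mathcal S_k(K,\ell)$, $\ell\in[0,1]$, $h\in(0,1]$ and $R\ge1$, some ODE started from $\gamma$ has output $\nu$ satisfying*
$$D_{\rm KL}(q^h\|\nu)\le C_1e^{-R^2/4}.$$
*Its drift is $C_1(1+hR^2)$-Lipschitz at all times. If $R\le c_0\ell/h$, its drift is $C_1$-Lipschitz at all times.*

The proof is in Appendix B.

### 4.2. A score that creates holes

The example uses vortices in the tails of the prior. Shear and diffusion together spread density along closed streamlines, a mechanism familiar from fluid mixing (Rhines & Young, 1983). Here they carry density from the side of a vortex nearest the origin around a whole ring. The center stays depleted.

Identify $\mathbb R^2$ with $\mathbb C$. Fix a smooth function $\Omega$ supported in $(1,6)$, with $0\le\Omega\le4800\pi$ and $\Omega(\rho)=800\pi\rho$ on $[2,5]$. Set $V(y)=\mathrm i\,\Omega(|y|)y$.

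For all integers $j\ge30$ and $m$ with $\ell\le2^m\le2^{j-30}$, place a vortex $rV((y-\zeta)/r)$ with parameters
$$R=2^j,\qquad r=2^m,\qquad \zeta=R\exp(\mathrm i\,2^{30}r/R).$$
Let $v$ be the sum of these vortices.

Fix a smooth $\psi$ supported in $[0,1]$ and symmetric about $1/2$, with $0\le\psi\le2$ and $\int\psi=1$. Put $\eta=2^{-30}/100$. For $x=(x',x'')\in\mathbb R^2\times\mathbb R^{k-2}$, define
$$s^\ell(x,u)=-x+\frac1\eta\,\psi\Big(\frac{u-1+\eta}{\eta}\Big)\,(v(x'),0). \tag{4}$$
Away from the vortices, this is the exact score for standard Gaussian data.

**Proposition 4.2.** *The field $s^\ell$ belongs to $\mathcal S_k(K_0,\ell)$ for a universal $K_0$. Let $h\in(0,1]$, and consider a vortex with*
$$2^{-30}hR\le r<2^{-29}hR. \tag{5}$$
*If $N=Rr$ exceeds a constant depending only on $k$, then, almost everywhere,*
$$
\begin{aligned}
q^h(x)&\le\alpha:=e^{-R^2/2+3N/2}&&\text{if }|x'-\zeta|\le r,\\
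q^h(x)&\ge\beta:=e^{-R^2/2+5N/2}&&\text{if }3r\le|x'-\zeta|\le4r\text{ and }|x''|\le1.
\end{aligned}
$$

Appendix C contains the proof. The superlevel sets of a Gaussian are balls, and their homeomorphic images cannot encircle a hole. A flow must therefore produce the contrast $\beta/\alpha=e^N$ through its Jacobian, which requires $\Lambda\gtrsim N\asymp hR^2$.

### 4.3. Many coordinates

The Jacobian argument weakens as the dimension grows. A winding-number argument shows that the obstruction nevertheless adds up over copies.

**Theorem 4.3.** *Let $q^h$ be the output of $s^\ell$ in dimension two, and put $\Xi'=\Xi+h^{-1}\log(1/h)$. There is a universal $C$ such that, for all $n\ge1$, $\ell\in[0,1]$, $h\in(0,1]$ and $\Lambda\ge1$, every $e^\Lambda$-bi-Lipschitz bijection $T$ of $\mathbb R^{2n}$ satisfies*
$$D_{\rm KL}\big((q^h)^{\otimes n}\,\|\,T_\#\gamma\big)\ge ne^{-C\Xi'},\qquad
\operatorname{TV}\big((q^h)^{\otimes n},T_\#\gamma\big)\ge1-\exp\big(-ne^{-C\Xi'}\big).$$

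For $\ell=1$ we have $\Xi'\le2\Xi$, so the exponent keeps its optimal order.

**Corollary 4.4.** *Fix $K\ge K_0$ and $\Lambda\ge\Lambda_0(2,K)$. Consider scores on $\mathbb R^d$, $d=2n$, that act on each coordinate pair by a member of $\mathcal S_2(K,1)$. There are $c,C>0$ such that the following hold as $d\to\infty$.*

1. *If $0<h\le c/\sqrt{\log d}$, the gap $\mathcal G$ tends to zero uniformly over these scores.*
2. *If $C/\sqrt{\log d}\le h\le1$, the output of $n$ copies of $s^1$ has total variation distance $1-o(1)$ from every $e^\Lambda$-bi-Lipschitz image of $\gamma$.*

Both statements are proved in Appendix D.

## 5. Conclusions

In fixed dimension, the first-order deterministic description of Hirono et al. can be improved beyond all powers of $h$ with a bounded Lipschitz budget. In the worst case the improvement stops at $\exp[-\Theta(\ell^2/h^2+\Lambda/h)]$. For scores that are only Lipschitz, this has the familiar semiclassical form $e^{-\mathrm{const}/h}$. One more bounded derivative changes it to $e^{-\mathrm{const}/h^2}$, and a larger budget then changes the order of the exponent only once $\Lambda\gg1/h$.

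**Limitations.** These are worst-case results about representation. They give no efficient algorithm for the drift (3). The example has very large constants and is not a gradient field, and we do not claim that training produces it. The constants in Theorem 3.1 depend on $k$. Corollary 4.4 covers scores that act on separate coordinate pairs, and the threshold for fully coupled scores may be smaller. We do not know whether the extra logarithm in Theorem 4.3 is needed for small $\ell$.

## A. From the SDE to a path average

**Lemma A.1.** *Let $b$ be continuous and $K'$-Lipschitz in $x$. Let $dX_u=b(X_u,u)\,du+\sqrt{2h}\,dW_u$ in $\mathbb R^k$, with initial density $p_0$. For $u\le1$, define*
$$\bar p_u(x)=\mathbb E\,p_0(Y_u),\qquad dY_t=-b(Y_t,u-t)\,dt+\sqrt{2h}\,dB_t,\qquad Y_0=x.$$
*Then $X_u$ has a density $p_u$, and $e^{-kK'}\bar p_u\le p_u\le e^{kK'}\bar p_u$ almost everywhere.*

*Proof.* Fix the path $W$. By Grönwall's inequality, $X_0\mapsto X_u$ is an $e^{K'}$-bi-Lipschitz bijection. Its inverse is $x\mapsto Y_u$, driven by the Brownian motion $B_t=W_{u-t}-W_u$. The conditional density of $X_u$ is therefore $p_0(Y_u)|\det\nabla_xY_u|$, and the last factor lies in $[e^{-kK'},e^{kK'}]$ almost everywhere. Average over $W$. ∎

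## B. Proof of the upper bound

Constants in this appendix depend only on $k$ and $K$. Put $K'=1+2K$. The drift $b$ in (1) is $K'$-Lipschitz, and $\nabla b$ is $(K'/\ell)$-Lipschitz when $\ell>0$.

### B.1. A prior with exponential tails

Choose a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define $F$ by $F(0)=F'(0)=0$ and $F''(z)=\chi(z/R)$. Set
$$\gamma_R(x)=Z^{-k}e^{-\sum_iF(x_i)},\qquad Z=\int e^{-F}.$$
We have $F(z)\le z^2/2$, with equality on $[-R,R]$. Outside this interval, $F(z)\ge R^2/2+R(|z|-R)$. Hence $\sqrt{2\pi}\le Z\le\sqrt{2\pi}+2e^{-R^2/2}$, and
$$\log(\gamma_R/\gamma)\le\tfrac12\sum_ix_i^2\,\mathbf 1_{\{|x_i|>R\}}.$$
With $\delta=ke^{-R^2/2}$, it follows that
$$\gamma\le e^\delta\gamma_R,\qquad \int\gamma_R\log_+\frac{\gamma_R}{\gamma}\le Ce^{-R^2/4}. \tag{6}$$
Also $|\nabla\log\gamma_R|\le2\sqrt kR$ and $\|\nabla^2\log\gamma_R\|\le1$.

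For the rest of this appendix, start (1) from $p_0=\gamma_R$ and put $\phi_u=\log\bar p_u$. The map $x\mapsto Y_u$ is $e^{K'}$-Lipschitz for each noise path, so
$$\operatorname{Lip}(\phi_u)\le G:=2\sqrt k\,e^{K'}R. \tag{7}$$

### B.2. The Hessian estimate

**Lemma B.1.** *If $c_0$ is small enough and $1\le R\le c_0\ell/h$, then $\phi_u(x)-|x|^2/(8h)$ is concave for every $u\in[0,1]$.*

*Proof.* Mollifying $b$ in space preserves both Lipschitz bounds. The resulting functions $\phi_u$ converge pointwise as the mollification is removed, and concavity passes to the limit. We may thus assume that all spatial derivatives of $b$ of positive order are bounded.

Each such derivative of $x\mapsto\log\gamma_R(Y_u)$ then has a deterministic bound. Differentiating under the expectation shows that the same holds for $\phi_u$. The Kolmogorov equation for $\bar p$ gives
$$\partial_u\phi=h\Delta\phi+h|\nabla\phi|^2-b\cdot\nabla\phi.$$
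Consequently $H=\nabla^2\phi$ satisfies
$$\partial_uH-h\Delta H-(2h\nabla\phi-b)\cdot\nabla H
=2hH^2-(\nabla b)^{\top}H-H\nabla b-\sum_i\partial_i\phi\,\nabla^2b_i.$$
The drift on the left is Lipschitz, and both $H$ and the right side are bounded. Applying the Feynman–Kac formula to this equation, the quantity $M(u)=h\sup_x\|H(x,u)\|$ satisfies
$$M(u)\le y(u):=h+\frac{hK'G}{\ell}+\int_0^u(2M^2+2K'M)\,dt.$$
The hypothesis implies $h\le c_0$ and $hR/\ell\le c_0$, so $y(0)\le Cc_0$. As long as $y\le1/2$, we have $y'\le(1+2K')y$ almost everywhere. Choose $c_0$ with $Cc_0e^{1+2K'}\le1/4$. By continuity, $y\le1/4$ on $[0,1]$. Thus $\|H\|\le1/(4h)$. ∎

### B.3. Proof of Proposition 4.1

**Regularity of the drift.** Define $\widetilde X$ and $w$ by (2) and (3). For $u<1$, put $\tau=2h(1-u)$. Given $\widetilde X_u=y$, the density of $X_u$ is proportional to $p_u(x)e^{-|x-y|^2/(2\tau)}$. Differentiation in $y$ yields
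$$\nabla w(y,u)=\tau^{-1}\operatorname{Cov}\big(b(X_u,u),X_u\mid\widetilde X_u=y\big).$$
Write $\operatorname{Var}$ for the trace of a covariance matrix. By Lemma A.1, the conditional density is at most $e^{2kK'}$ times the probability density
$$\sigma(x)\propto\exp\big(\phi_u(x)-|x-y|^2/(2\tau)\big).$$
Cauchy–Schwarz and the identity $\operatorname{Var}X=\min_z\mathbb E|X-z|^2$ give
$$\|\nabla w(y,u)\|\le K'e^{2kK'}\,\frac{\operatorname{Var}\sigma}{\tau}. \tag{8}$$

Let $Q=\mathbb E_\sigma|x-y|^2$. Integration by parts and (7) show that
$$Q=k\tau+\tau\,\mathbb E_\sigma[(x-y)\cdot\nabla\phi_u]\le k\tau+\tau G\sqrt Q.$$
Thus $\operatorname{Var}\sigma\le Q\le2k\tau+\tau^2G^2$, and (8) is at most $C(1+hR^2)$. The bound on $Q$ also shows that $w(0,u)$ is bounded.

If $R\le c_0\ell/h$, then Lemma B.1 and $\tau\le2h$ show that $\sigma$ is $1/(2\tau)$-strongly log-concave. In this case $\operatorname{Var}\sigma\le2k\tau$, and (8) is at most $C$.

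**Accuracy.** By (2) and (3), the laws of $\widetilde X_u$ solve the continuity equation with velocity $w$. For a uniformly Lipschitz velocity of linear growth, a weakly continuous solution with bounded first moments is transported by the ODE flow (Ambrosio et al., 2008, Proposition 8.1.8). Its time-one map $T$ therefore satisfies
$$p_1=T_\#\big(\gamma_R*\mathcal N(0,2hI)\big).$$
Set $\nu=T_\#(\gamma*\mathcal N(0,2hI))$. This law is generated from $\gamma$ by first dilating by $\sqrt{1+2h}$ and then following $w$. Running each stage in half of the time interval changes the Lipschitz bounds by at most a constant factor.

The first inequality in (6) gives $q^h\le e^\delta p_1$. The pair $(p_1,\nu)$ is obtained from $(\gamma_R,\gamma)$ by one Markov kernel. Data processing for the convex function $t\log_+t$ now gives
$$D_{\rm KL}(q^h\|\nu)\le\delta+e^\delta\int p_1\log_+\frac{p_1}{\nu}
\le\delta+e^\delta\int\gamma_R\log_+\frac{\gamma_R}{\gamma}\le Ce^{-R^2/4}.\qquad∎$$

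### B.4. The upper bound in Theorem 3.1

For $\Lambda\ge2C_1$, choose
$$R=\max\Big\{\frac{c_0\ell}{h},\sqrt{\frac{\Lambda}{2C_1h}}\Big\}\ge1.$$
Whichever term attains the maximum, Proposition 4.1 supplies a drift that is $\Lambda$-Lipschitz at all times. We also have $R^2\ge c\,\Xi$. Since $\Xi\ge\Lambda_0$, a sufficiently large $\Lambda_0$ absorbs the prefactor $C_1$. ∎

## C. Proof of the lower bound

### C.1. Geometry of the vortices

The discs $B(\zeta,10^8r)$ are pairwise disjoint. Each lies in the annulus $0.9R<|y|<1.1R$, which separates different values of $R$. For equal $R$ and sizes $r<r'$, the angles of the centers differ by at least $2^{29}r'/R$ and at most one. The centers are therefore at least $2^{30}r'/\pi>10^8(r+r')$ apart.

Each vortex is supported in $B(\zeta,6r)$. Its first and second derivatives are bounded by $\|\nabla V\|_\infty$ and $\|\nabla^2V\|_\infty/r$. The supports are disjoint, so $v$ has a universal Lipschitz constant. If $\ell>0$, the sum is locally finite and $\|\nabla^2v\|_\infty\le C/\ell$. This proves $s^\ell\in\mathcal S_k(K_0,\ell)$.

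Fix a center $\zeta$. Its own vortex is orthogonal to $y-\zeta$. On the support of any other vortex, of size $r'$, we have $|v(y)|\le10^5r'$ and $|y-\zeta|\ge(10^8-6)r'$. Hence
$$|(y-\zeta)\cdot v(y)|\le|y-\zeta|^2/160\qquad\text{for all }y\in\mathbb R^2. \tag{9}$$

### C.2. The density bounds in Proposition 4.2

Before time $1-\eta$, the sampler is a stationary Ornstein–Uhlenbeck process. The coordinates $x''$ remain standard Gaussian and independent of $x'$ throughout. Their density is bounded above and below by constants on $|x''|\le1$, so it suffices to study $x'$.

Rescale the final time interval to $[0,1]$ and put $\varepsilon=\eta h$. The planar process becomes
$$dX_t=b(X_t,t)\,dt+\sqrt{2\varepsilon}\,dW_t,\qquad b(y,t)=-\varepsilon y+(1+h)\psi(t)v(y),\qquad X_0\sim\gamma.$$
Condition (5) reads $100\varepsilon R\le r<200\varepsilon R$. Together with $r\le 2^{-30}R$, it gives
$$\varepsilon R^2\le N/100,\qquad r^2\le2^{-30}N.$$
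By Lemma A.1, the final planar density is within a universal factor of $\bar q(x)=\mathbb E\gamma(Y_1)$.

**The hole.** Put $D(y)=(|y-\zeta|^2+R^{-2})^{1/2}$. Then $|\nabla D|\le1$ and $\Delta D\le2R$. From (9) and $(1+h)\psi\le4$,
$$-b\cdot\nabla D\le\varepsilon R+(\varepsilon+1/40)D\le\varepsilon R+D/20.$$
Let $a(t)=Re^{(1-t)/20}\le1.06R$, and let $\mathcal L$ be the generator of $Y$. The derivative of $a$ cancels the term $D/20$, leaving
$$(\partial_t+\mathcal L)e^{aD}\le\varepsilon(3Ra+a^2)e^{aD}\le5\varepsilon R^2e^{aD}.$$
Thus $\exp(a(t)D(Y_t)-5\varepsilon R^2t)$ is a nonnegative supermartingale. For $|x-\zeta|\le r$,
$$\mathbb Ee^{RD(Y_1)}\le\exp\big(1.06(N+1)+5\varepsilon R^2\big).$$
Since $\gamma(y)\le e^{-R^2/2+R|y-\zeta|}$, we obtain
$$\log\bar q(x)\le-R^2/2+1.2N+2. \tag{10}$$

**The ring.** Suppose $\rho_1=|x-\zeta|\in[3r,4r]$. For $\rho_0\in[\rho_1,\rho_1+r/200]$, define a path $z(t)=\zeta+\rho(t)e^{\mathrm i\theta(t)}$ ending at $z(1)=x$ by
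$$\rho(t)=(1-t)\rho_0+t\rho_1,\qquad \dot\theta(t)=800\pi(1+h)\psi(t)\rho(t)/r.$$
By the symmetry of $\psi$, its total rotation is $400\pi(1+h)(\rho_0+\rho_1)/r$. This changes by at least $2\pi$ over the allowed values of $\rho_0$. We can therefore choose $\rho_0$ so that $z(0)$ lies on the segment from $\zeta$ to the origin. Then $|z(0)|\le R-3r$.

The angular motion agrees with the vortex, so
$$|\dot z-b(z,t)|=|\dot\rho\,e^{\mathrm i\theta}+\varepsilon z|\le r/200+2\varepsilon R\le3\varepsilon R.$$
Compare the law of $Y$ with that of $\widehat Y_t=z(1-t)+\sqrt{2\varepsilon}B_t$. Girsanov's theorem and the universal Lipschitz bound on $b$ give
$$D_{\rm KL}(\operatorname{Law}\widehat Y\,\|\operatorname{Law}Y)
=\frac1{4\varepsilon}\,\mathbb E\int_0^1|\dot z(1-t)-b(\widehat Y_t,1-t)|^2dt\le\frac92\varepsilon R^2+C.$$
Jensen's inequality, in the form of Feynman's variational bound for path integrals, now yields
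$$\log\bar q(x)\ge\mathbb E\log\gamma(\widehat Y_1)-\frac92\varepsilon R^2-C
\ge-\frac{R^2}{2}+2.9N-C'. \tag{11}$$
For large $N$, (10) and (11) imply the proposition. ∎

### C.3. The lower bound in Theorem 3.1

Let $A\ge2^{60}$ be a sufficiently large constant depending only on $k$. Take $R$ to be the smallest power of two with $R^2\ge A\Xi$. Take $r$ to be the smallest power of two with $r\ge2^{-30}hR$, allowing negative exponents.

Then $R\ge2^{30}$ and $\ell\le r\le2^{-30}R$. This vortex is therefore present and satisfies (5). Moreover,
$$R^2\le4A\Xi,\qquad 2^{-30}A\Lambda\le N\le2^{-30}R^2. \tag{12}$$
Put $L=e^\Lambda$. For large $A$, Proposition 4.2 applies and $e^{N/2}\ge4e^2L^k$.

Let $T$ be $L$-bi-Lipschitz and $\nu=T_\#\gamma$. Almost everywhere,
$$L^{-k}\gamma(T^{-1}x)\le\nu(x)\le L^k\gamma(T^{-1}x).$$
Put $\vartheta=\sqrt{\alpha\beta}$. For large $A$, the set $\{\gamma\ge\vartheta\}$ is a closed ball of radius $R_*\in[1,R]$. Its image $E$ under $T$ is simply connected.

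The circle $\Gamma=\{|x'-\zeta|=3.5r,\ x''=0\}$ is not contractible in the complement of $P=\{x'=\zeta\}$. Hence either $\Gamma\not\subset E$ or $E\cap P\ne\emptyset$. In each case we use a ball of radius $1/(LR)\le\min(1,r/2)$, on which $|T^{-1}x|$ differs from its value at the center by at most $1/R$.

- On the ball about a point of $\Gamma\setminus E$, we have $\nu\le eL^k\vartheta\le\beta/4$, while $q^h\ge\beta$.
- On the ball about a point of $E\cap P$, we have $\nu\ge e^{-2}L^{-k}\vartheta\ge4\alpha$, while $q^h\le\alpha$.

In both cases $(\sqrt{q^h}-\sqrt\nu)^2\ge\alpha$ almost everywhere on the ball. Using (12) and $1\le\Lambda\le\Xi$,
$$D_{\rm KL}(q^h\|\nu)\ge\int\big(\sqrt{q^h}-\sqrt\nu\big)^2\ge c_k\,\alpha\,(LR)^{-k}\ge e^{-C\Xi}.\qquad∎$$

## D. Proofs for independent copies

### D.1. A winding-number inequality

**Lemma D.1.** *Let $\mu$ be a probability measure on $\mathbb R^2$ with finite second moment. Suppose $\mu(B(\zeta,r))\le\alpha'$ and $\mu\ge\beta'\mathcal U$, where $\mathcal U$ is the uniform probability measure on $\{3r\le|x-\zeta|\le4r\}$. Let $T$ be an $L$-bi-Lipschitz bijection of $\mathbb R^{2n}$, and put*
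$$\xi=\frac{W_2^2(\mu^{\otimes n},T_\#\gamma)}{nr^2}.$$
*There is a universal $C$ such that, for every integer $J\ge1$,*
$$\beta'\le CJ^2L^4\Big(\alpha'+L^4\xi+e^{-J^2r^2/(160L^2)}\Big). \tag{13}$$

The proof rotates part of $\mu$ by a small angle $\Delta$. The mean winding is linear in $\Delta$, while the mean squared displacement is quadratic.

*Proof.* Translate each output block by $-\zeta$ and divide by $r$. The rescaled map, still called $T$, is $(L/r)$-Lipschitz and has an $Lr$-Lipschitz inverse.

**Two coupled samples.** Fix $\Delta\in(0,1)$. Construct $Y,Y'\sim\mu^{\otimes n}$ independently in each block. With probability $\beta'$, draw $Y_i$ from the annulus measure and set $Y_i'=e^{\mathrm i\Delta}Y_i$. Otherwise draw $Y_i=Y_i'$ from the remaining part of $\mu$.

Apply the kernel of one optimal coupling to each of $Y$ and $Y'$. This gives standard Gaussians $Z,Z'$ such that $(Y,Z)$ and $(Y',Z')$ have the same law and $\mathbb E|TZ-Y|^2=n\xi$. In particular,
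$$\mathbb E|TZ-TZ'|^2\le3n(2\xi+16\beta'\Delta^2). \tag{14}$$

We join both samples to an independent standard Gaussian $Z''$, using the Gaussian rotation of Maurey and Pisier (Pisier, 1986). Put
$$U_{-1}=Y,\qquad U_j=T\Big(Z\cos\frac{j\pi}{2J}+Z''\sin\frac{j\pi}{2J}\Big)\quad(0\le j\le J).$$
Define $U'_j$ in the same way from $(Y',Z')$. The two sequences have the same law, and $U_J=U'_J$.

**Counting winding.** Choose a block uniformly and independently. Let $u_j,u'_j\in\mathbb R^2$ be the corresponding components of $U_j,U_j'$. Let $\omega(x,y)\in(-\pi,\pi)$ be the signed angle from $x$ to $y$, set to zero if the segment $[x,y]$ contains the origin. For $-1\le j<J$, define
$$\kappa_j=\omega(u_j,u'_j)+\omega(u'_j,u'_{j+1})+\omega(u'_{j+1},u_{j+1})+\omega(u_{j+1},u_j).$$
The function $\omega$ is antisymmetric. The second and fourth terms therefore cancel in expectation, and the other terms telescope. Thus
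$$\sum_{j=-1}^{J-1}\mathbb E\kappa_j=\mathbb E\,\omega(u_{-1},u'_{-1})=\beta'\Delta. \tag{15}$$

Always $|\kappa_j|\le4\pi$. Suppose that $|u_j|\ge1/2$ and that $|u_j-u'_j|$, $|u_j-u_{j+1}|$ and $|u'_j-u'_{j+1}|$ are all below $1/4$. Then the four points lie in an open disc that misses the origin, and $\kappa_j=0$. We bound the probability that each of these conditions fails.

1. For $j\ge0$, $U_j$ has the law of $TZ$. Hence $\mathbb P(|u_j|<1/2)\le\alpha'+4\xi$. This also holds for $j=-1$.

2. For $j\ge0$, the two Lipschitz bounds give $|U_j-U'_j|\le L^2|TZ-TZ'|$. By (14),
$$\mathbb P(|u_j-u'_j|\ge1/4)\le48L^4(2\xi+16\beta'\Delta^2).$$
This again also holds for $j=-1$.

3. The first step satisfies $\mathbb P(|u_{-1}-u_0|\ge1/4)\le16\xi$. For $j\ge0$, consecutive latent points have the form
$$G_1\cos\frac{\pi}{4J}\mp G_2\sin\frac{\pi}{4J},$$
where $G_1,G_2$ are independent standard Gaussians. Given $G_1$, each real coordinate of $U_{j+1}-U_j$ is odd in $G_2$ and $\pi L/(2Jr)$-Lipschitz. Gaussian concentration, applied to the two coordinates of the chosen block, gives
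$$\mathbb P(|u_j-u_{j+1}|\ge1/4)\le4e^{-J^2r^2/(160L^2)}.$$
The primed sequence satisfies the same bounds.

Substituting into (15), we find a universal $C_2\ge1$ such that
$$\beta'\Delta\le C_2J\Big(\alpha'+L^4\xi+L^4\beta'\Delta^2+e^{-J^2r^2/(160L^2)}\Big).$$
Take $\Delta=1/(2C_2JL^4)$ and move the quadratic term to the left. This proves (13). ∎

### D.2. Proof of Theorem 4.3

Choose $R$ and $r$ as in Appendix C.3, with $\Xi'$ in place of $\Xi$. Then
$$R^2\le4A\Xi',\qquad N\ge2^{-30}A\big(\Lambda+\log(1/h)\big).$$
By Proposition 4.2, Lemma D.1 applies to $\mu=q^h$ with $\alpha'=\pi r^2\alpha$ and $\beta'=7\pi r^2\beta=7e^N\alpha'$.

Put $L=e^\Lambda$ and $J=\lceil13LR/r\rceil$. Since $R/r\le2^{30}/h$, the prefactor in (13) is at most $CL^6/h^2$. This is at most $e^N$ when $A$ is large. The exponential term in (13) is at most $e^{-R^2}\le\alpha'$, where we used $r\ge1/R$. Hence $7\alpha'\le2\alpha'+L^4\xi$. Writing $q=(q^h)^{\otimes n}$ and $\nu=T_\#\gamma$, we obtain
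$$W_2^2(q,\nu)\ge nr^2\alpha'L^{-4}\ge nR^{-4}L^{-4}e^{-R^2/2}\ge ne^{-C\Xi'}. \tag{16}$$

Talagrand's inequality states that $W_2^2(\sigma,\gamma)\le2D_{\rm KL}(\sigma\|\gamma)$ for every probability measure $\sigma$ (Talagrand, 1996). It also holds for Wiener measure with the Cameron–Martin distance (Feyel & Üstünel, 2004). It is preserved by products, and it passes to an $L$-Lipschitz image with constant $2L^2$. Applied to $\nu$, it turns (16) into the claimed KL bound.

By Grönwall's inequality, the output of the $2n$-dimensional sampler is an $L_0$-Lipschitz function of $(X_0,W)$ in the product of these distances, with $L_0=\sqrt3\,e^{1+2K_0}$. Thus $q$ satisfies Talagrand's inequality with constant $2L_0^2$.

We finish with the argument of Marton (1996). Let $\lambda=1-\operatorname{TV}(q,\nu)>0$ and $\sigma=\min(q,\nu)/\lambda$. Both $D_{\rm KL}(\sigma\|q)$ and $D_{\rm KL}(\sigma\|\nu)$ are at most $\log(1/\lambda)$. The triangle inequality gives
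$$W_2(q,\nu)\le(L_0+L)\sqrt{2\log(1/\lambda)}.$$
Together with (16), this proves the total variation bound. ∎

### D.3. Proof of Corollary 4.4

For the first statement, apply the ODE of Appendix B.4 in each block. The combined drift is $\Lambda$-Lipschitz at all times. KL divergence is additive over products, so the gap is at most $ne^{-c'/h^2}$ for a constant $c'>0$. This tends to zero if $h\le c/\sqrt{\log d}$ with $c$ small enough.

For the second statement, $\ell=1$ gives $\Xi'\le(2+\Lambda)/h^2$. If $h\ge C/\sqrt{\log d}$ with $C$ large enough, Theorem 4.3 bounds the total variation distance below by $1-\exp(-\sqrt d/2)$. ∎
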